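\documentclass[a4paper,USenglish,numberwithinsect]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\con}{c_{\mathrm{on}}}
\newcommand{\cclk}{c_{\mathrm{clk}}}
\newcommand{\creg}{c_{\mathrm{reg}}}
\newcommand{\cper}{c_{\mathrm{per}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\home}{home}

\title{Removing the Clock from Time-Local Online Algorithms: Periodic Inputs Are the Only Obstacle in Bounded Monotone Games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Removing the Clock from Time-Local Online Algorithms}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Online algorithms}
\keywords{Online algorithms, temporal locality, metrical task systems, symmetry breaking}

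\begin{document}
\maketitle

\begin{abstract}
A time-local online algorithm answers each request from the last $T$ inputs alone. Pacut et al.\ showed that in bounded monotone games such algorithms come arbitrarily close to the best deterministic online ratio, provided that they can also read a \emph{clock}.

We determine exactly when the clock is needed. In every bounded monotone game, the ratio that deterministic time-local algorithms can approach without a clock is the maximum of the online ratio and a \emph{periodic ratio}, an offline quantity defined on periodic inputs. For finite request and answer sets $X$ and $Y$, any online algorithm whose ratio is at least the periodic ratio can be simulated with loss $\varepsilon$ and horizon $O(\varepsilon^{-1}\log^*(|X|/\varepsilon))$. This horizon is necessary for some games.

For metrical task systems with finitely many states and tasks, the periodic ratio is at most $2$. We characterize the systems that admit a competitive time-local algorithm, and we extend the simulation to all systems in which no task is free in two states. In particular, file migration on a finite network needs no clock. On two nodes with integer migration cost $d$, we attain the optimal ratio $3$ with horizon $20d$; the previous bound was $6$, with horizon $6d$.
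\end{abstract}

\section{Introduction}
\label{sec:intro}

Pacut, Parham, Rybicki, Schmid, Suomela, and Tereshchenko~\cite{Pacut} proposed the study of \emph{time-local} online algorithms, which see only a window of recent requests. Such an algorithm is \emph{clocked} if it is also told how many requests have arrived, and \emph{regular} otherwise. Their simulation theorem~\cite[Theorem~3.1]{Pacut} turns any $c$-competitive deterministic algorithm for a bounded monotone game into a $(1+\varepsilon)c$-competitive clocked algorithm, by restarting it at fixed intervals. In this paper we address the two main restrictions of that theorem.

\subparagraph*{The Clock.}
A machine that has lost its state can refill its window by watching the input, but it cannot recover the request count in this way. Only regular algorithms therefore recover without outside help. To our knowledge, no general method was known for making an online algorithm regular.

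\subparagraph*{Bounded Delay.}
The theorem assumes that every long input is expensive for the offline optimum. This excludes file migration, for which good time-local algorithms exist, as well as caching, for which they do not. One would like to know what separates such problems.

\subsection{Model: Games, Time-Local Algorithms, and the Periodic Ratio}
\label{ssec:model}

\subparagraph*{Request-Answer Games.}
A game~\cite{BenDavid} has a request set $X$, an answer set $Y$, and a finite cost $f(x,y)\ge0$ for all words $x\in X^n$, $y\in Y^n$. Empty words cost $0$. We write $\OPT(x)=\min_y f(x,y)$ and $x(a,b]=x_{a+1}\cdots x_b$. The \emph{diameter} $D$ is the supremum of $|f(xx',yy')-f(x,y)-f(x',y')|$. If $(x,y)$ is cut into $P$ consecutive pieces $(x^{(j)},y^{(j)})$, then
\begin{equation}\label{eq:cut}
\Bigl|f(x,y)-\sum_j f(x^{(j)},y^{(j)})\Bigr|\le PD,\qquad
\Bigl|\OPT(x)-\sum_j\OPT(x^{(j)})\Bigr|\le PD .
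\end{equation}
A game has \emph{bounded delay} if, for each $h$, only finitely many inputs satisfy $\OPT(x)\le h$. It is \emph{bounded monotone}~\cite{Pacut} if, in addition, $X$ and $D$ are finite and extending $(x,y)$ never lowers the cost.

\subparagraph*{Three Classes of Algorithms.}
An online algorithm computes $y_i$ from $x_1,\dots,x_{i-1}$. It is \emph{$c$-competitive}, for $c\ge1$, if its cost is at most $c\cdot\OPT(x)+\alpha$ for some \emph{additive constant} $\alpha\ge0$. A \emph{regular} algorithm with horizon $T$ computes $y_i$ by applying a fixed function to $x_{i-T},\dots,x_{i-1}$, where $x_j=\bot$ for $j<1$. A \emph{clocked} algorithm may also use $i$. With \emph{lookahead}, all algorithms see $x_i$ as well. Unless we say otherwise, algorithms are deterministic and our results hold both with and without lookahead.

Let $\con\le\cclk\le\creg$ be the infima of the ratios achieved by online, clocked, and regular algorithms. Any finite horizon is allowed, and $\inf\emptyset=\infty$. The simulation theorem of~\cite{Pacut} says that $\cclk=\con$ in bounded monotone games.

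\subparagraph*{The Periodic Ratio.}
Let $D<\infty$. For $p\ge1$, $w\in X^p$, and $z\in Y^p$, put
\[
\lambda(w,z)=\lim_{k\to\infty}\frac{f(w^k,z^k)}{k},\qquad
\mu(w)=\lim_{k\to\infty}\frac{\OPT(w^k)}{k}.
\]
The limits exist because both numerators become subadditive in $k$ when $D$ is added. Call $c\ge1$ \emph{admissible} if for every nonempty $w$ there is a $z$ of the same length with $\lambda(w,z)\le c\,\mu(w)$. The \emph{periodic ratio} $\cper$ is the infimum of the admissible numbers. It is the price that an offline solution pays for having the same period as its input. Every $c>\cper$ is admissible. If $Y$ is finite, then so is every real $c\ge\cper$.

\subsection{Contributions}

\subparagraph*{The Exact Power of Regular Algorithms.}
Our main result says that the clock can be removed from the simulation theorem unless periodic inputs already forbid it. Throughout, $\log^*$ is taken to be at least $1$.

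\begin{theorem}\label{thm:main}
Every bounded monotone game satisfies
\[
\creg=\max\{\con,\cper\}.
\]
Moreover, suppose that $Y$ is finite and that some online algorithm is $c$-competitive, where $c\ge\cper$. Then for every $\varepsilon\in(0,1]$ there is a $(c+\varepsilon)$-competitive regular algorithm with horizon $O(\varepsilon^{-1}\log^*(|X|/\varepsilon))$.
\end{theorem}

The hidden constant depends only on $c$, $\alpha$, $D$, the largest cost of a single request-answer pair, and a length from which on all inputs have optimum at least $D+1$.

\subparagraph*{The Cost of Not Knowing the Time.}
A clocked algorithm needs only horizon $O(1/\varepsilon)$. The additional factor in Theorem~\ref{thm:main} cannot be avoided, even for one fixed game with three requests.

\begin{theorem}\label{thm:lower}
For every $q\ge2$ there is a bounded monotone game with $|X|=q+1$, $|Y|=2$, $D\le2$, and $\con=\cper=1$ such that, for all $\varepsilon\in(0,1/9]$, the least horizon of a $(1+\varepsilon)$-competitive regular algorithm is $\Theta(\varepsilon^{-1}\log^*(q/\varepsilon))$. The hidden constants are absolute. With a clock, horizon $\lceil1/\varepsilon\rceil$ suffices.
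\end{theorem}

\subparagraph*{Task Systems without Bounded Delay.}
A \emph{finite task system} is a metrical task system~\cite{BLS} with finitely many states and tasks, and with finite costs. The \emph{free set} of a state consists of the tasks that cost $0$ there. The system is \emph{separated} if distinct inclusion-maximal free sets are disjoint.

\begin{theorem}\label{thm:mts}
Every finite task system has the following properties.
\begin{enumerate}[(a)]
\item We have $\creg=\max\{\cclk,\cper\}$ and $\cper\le2$.
\item If every task is free in at most one state, then $\cclk=\con$. In this case, any $c$-competitive online algorithm with $c\ge2$ yields, for each $\varepsilon\in(0,1]$, a $(c+\varepsilon)$-competitive regular algorithm with horizon $O(\varepsilon^{-1}\log^*\varepsilon^{-1})$. The hidden constant depends on the system and the algorithm.
\item If the system is separated, then $\creg<\infty$. Otherwise no time-local algorithm is competitive, even with a clock and with randomization against an oblivious adversary.
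\end{enumerate}
\end{theorem}

Thus a clock can improve the limiting ratio of a finite task system only in the range below $2$. The constant $2$ is best possible (Example~\ref{ex:two}). Part~(b) implies $\creg=\con$ for file migration on every finite network (Corollary~\ref{cor:migration}). Pacut et al.\ ask whether a competitive randomized time-local algorithm against the adaptive offline adversary implies a competitive deterministic one~\cite[Section~6]{Pacut}. Part~(c) gives a positive answer for finite task systems, already for the oblivious adversary.

\subparagraph*{Optimal File Migration on Two Nodes.}
For two nodes and migration cost $d$, Pacut et al.\ give a $6$-competitive regular algorithm with horizon $6d$, and they find $3$-competitive ones for $d=1$ by computer search. No deterministic online algorithm beats $3$~\cite{BS}. We reach this bound exactly.

\begin{theorem}\label{thm:two}
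For every integer $d\ge1$, file migration on two nodes has a $3$-competitive regular algorithm without lookahead and with horizon $20d$.
\end{theorem}

\subsection{Prior Work on Restarts and Symmetry Breaking}

The closest work is~\cite{Pacut}, whose restart argument goes back to Ben-David et al.~\cite{BenDavid}. Pacut et al.\ also observe, for load balancing, that a constant input can defeat regular algorithms. The easy inequality $\creg\ge\cper$ generalizes that observation.

It is well known that a sequence can be cut by a local rule wherever it is not periodic. This is the content of Krieger's marker lemma in symbolic dynamics~\cite{Krieger} and of locally consistent parsing~\cite{SV}, which builds on the deterministic coin tossing of Cole and Vishkin~\cite{CV}. Our Lemma~\ref{lem:markers} is a one-sided version of the partitioning sets of Birenzwige, Golan, and Porat~\cite{BGP}; we prove it in the form that we need. Balliu et al.~\cite{Balliu} use a similar division into periodic and irregular parts for locally checkable problems on labeled paths. Boudier et al.~\cite{Boudier} classify local optimization problems on directed cycles \emph{without} inputs. There the best deterministic constant-time solution is a constant one, which corresponds to $\cper$ for $|X|=1$. These works do not consider competitive analysis.

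Our lower bound uses the Ramsey method of~\cite{NS,CHW}, with the identifiers written into the input. The potentials in Section~\ref{sec:mts} are built from work functions, in the manner of Chrobak and Larmore~\cite{CL}. The algorithm in Section~\ref{sec:migration} is a truncated form of the counter strategy for two nodes~\cite{BS}.

\section{Regular Algorithms from Full-History Algorithms}
\label{sec:regular}

We first prove a bound whose additive term is proportional to the input length. It needs neither monotonicity nor bounded delay, and we use it again in Section~\ref{sec:mts}.

\begin{proposition}\label{prop:additive}
Consider a game with finite $X$ and $D$. Let $A$ be $c$-competitive with additive constant $\alpha$, and let $c$ be admissible. There is a constant $C$ such that, for every power of two $L\ge2$, some regular algorithm $B$ satisfies
\[
f(x,B(x))\le c\cdot\OPT(x)+C\,(|x|/L+1)\qquad\text{for all }x.
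\]
If $Y$ is finite and $M=\max_{a\in X,b\in Y}f(a,b)$, then $C=O(\alpha+cD+M+1)$ and the horizon is $O(L\log^*(L|X|))$, with absolute hidden constants.
\end{proposition}

The algorithm $B$ restarts $A$ at markers computed from the input. When no marker has appeared for a long time, the input is periodic, and $B$ switches to a periodic answer. Switching at an arbitrary moment could cost $\Theta(L)$, because of an incomplete period. We therefore wait for a phase at which the loss is constant.

\subsection{Markers}

Fix $L$ and an infinite input; a finite input may be extended arbitrarily. The \emph{view} at time $i\ge0$ is $V_i=x(i-3L,i]$, padded with $\bot$. Time $i$ is \emph{periodic} if $i\ge3L$ and $V_i$ has a period of at most $L$. Otherwise it is \emph{aperiodic}.

\begin{lemma}\label{lem:views}
Let $0\le i<j\le i+L$.
\begin{enumerate}[(a)]
\item If $i$ and $j$ are periodic, then $V_i$ and $V_j$ have the same least period $p$, and $x(i-3L,j]$ has period $p$. In particular, all times between $i$ and $j$ are periodic.
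\item If $i$ and $j$ are aperiodic, then $V_i\ne V_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $p,p'\le L$ be the least periods. By the theorem of Fine and Wilf~\cite{FW}, a word of length at least $p+p'$ with periods $p$ and $p'$ has period $g=\gcd(p,p')$. This applies to the overlap of the two views, which has length at least $2L$. The overlap contains a full period of each view, so both views have period $g$. Hence $p=p'=g$. Since the overlap has length at least $p$, the union also has period $p$.

(b) If $i<3L$, the views contain different numbers of $\bot$. If $i\ge3L$ and $V_i=V_j$, then $V_j$ has period $j-i\le L$, so $j$ is periodic.
\end{proof}

We use the following form of the Cole--Vishkin algorithm~\cite{CV}. On a disjoint union of directed paths that is properly colored with $\chi$ colors, a maximal independent set can be computed in $O(\log^*\chi)$ synchronous rounds, deterministically and using only the colors and the orientation.

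\begin{lemma}\label{lem:markers}
There are an integer $R=O(L\log^*(L|X|))$ and a rule that declares some times to be \emph{markers}, with the following properties.
\begin{enumerate}[(a)]
\item Time $0$ is a marker. Whether $i$ is a marker depends only on $x(0,i]$. For $i\ge2R+3L$, it is a fixed function of $x(i-2R-3L,i]$.
\item There are at most $2n/L+2$ markers in $[0,n]$.
\item If $i$ is aperiodic, then there is a marker in $(i-R-4L,i]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=2^k$, and let $S_0$ be the set of aperiodic times. We construct $S_0\supseteq S_1\supseteq\dots\supseteq S_k$ so that the elements of $S_j$ are at least $2^j$ apart. Given $S_{j-1}$, join two of its elements if their distance is less than $2^j$. Only consecutive elements can be joined, so we obtain a union of paths, directed by time. By Lemma~\ref{lem:views}(b), the views color these paths properly, with at most $(|X|+1)^{3L}$ colors. Let $S_j$ be the maximal independent set found by the Cole--Vishkin algorithm, which takes $r=O(\log^*(L|X|))$ rounds.

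Every element of $S_0$ is at distance less than $\sum_{j=1}^k2^j<2L$ from $S_k$. Membership in $S_j$ is determined by the views and by $S_{j-1}$ within distance $(r+1)2^j$. Hence membership in $S_k$ is determined by the views within distance $R=2(r+1)L$.

Declare $i$ a marker if it is the first time of a maximal run of aperiodic times, or if $i-R\in S_k$. This depends only on the views at times in $[i-2R,i]$, which gives~(a). The initial aperiodic run has length at least $3L$, and by Lemma~\ref{lem:views}(a) every other run has length at least $L$. Thus markers of the same kind are at least $L$ apart, which gives~(b).

For~(c), we are done if the run containing $i$ starts at time $i-R-2L$ or later. Otherwise $i-R-2L\in S_0$, and some $s\in S_k$ is at distance less than $2L$ from it. Then $s+R$ is a marker in $(i-4L,i)$.
\end{proof}

\subsection{Entering a Periodic Solution}

The next lemma is a version of the cycle lemma~\cite{DM} for costs that are additive only up to a constant. Put $E=(1+c)D$.

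\begin{lemma}\label{lem:phase}
Suppose that $\lambda(w,z)\le c\,\mu(w)$. Then $w$ and $z$ can be rotated by the same amount to words $\hat w$ and $\hat z$ such that, for all $n\ge0$,
\[
f\bigl(\hat w^\infty(0,n],\hat z^\infty(0,n]\bigr)\le c\cdot\OPT\bigl(\hat w^\infty(0,n]\bigr)+E+1 .
\]
\end{lemma}
\begin{proof}
Let $p=|w|$ and $g(a,b)=f(w^\infty(a,b],z^\infty(a,b])-c\cdot\OPT(w^\infty(a,b])$. By the definition of $D$,
\[
|g(0,b)-g(0,a)-g(a,b)|\le E\qquad(0\le a\le b).
\]
Apply~\eqref{eq:cut} to $P$ copies of $(w^k,z^k)$ and let $P\to\infty$. This gives $f(w^k,z^k)\le k\lambda(w,z)+D$ and $\OPT(w^k)\ge k\mu(w)-D$, so $g(0,kp)\le E$. Consequently $g(0,kp+j)\le2E+g(0,j)$ for $0\le j<p$, and $G=\sup_b g(0,b)$ is finite.

Choose $a$ with $g(0,a)\ge G-1$. For every $b\ge a$ we get $g(a,b)\le g(0,b)-g(0,a)+E\le E+1$. Now rotate both words to the left by $a$.
\end{proof}

\subsection{The Simulation}

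\begin{proof}[Proof of Proposition~\ref{prop:additive}]
A word is \emph{primitive} if it is not a power of a shorter word. For each rotation class of primitive words of length at most $L$, fix a pair $(\hat w,\hat z)$ as in Lemma~\ref{lem:phase}. This is possible because $c$ is admissible. Let $M_L$ be the largest value of $f(a,b)$, where $a\in X$ and $b$ occurs in one of the finitely many words $\hat z$. Put $Q=R+4L$ if $Y$ is finite, and $Q=R+4L+\lceil LM_L\rceil$ otherwise.

Let $i$ be periodic, and let $p$ be the least period of $V_i$. The word $x(i-p,i]$ is primitive. It is therefore the left rotation of its representative $\hat w$ by a unique $\rho\in\{0,\dots,p-1\}$, which we call the \emph{phase} of $i$. If $i+1$ is also periodic, then by Lemma~\ref{lem:views}(a) it has the same representative, its phase is $(\rho+1)\bmod p$, and $x_{i+1}=\hat w_{\rho+1}$.

\emph{The algorithm.} To choose $y_{i+1}$, let $m$ be the last marker in $[0,i]$. All times in $[m+Q,i]$ are periodic, by Lemma~\ref{lem:markers}(c).
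\begin{description}
\item[Rule 1.] If no time in $[m+Q,i]$ has phase $0$, give the next answer of $A$ after the history $x(m,i]$. With lookahead, $A$ is also shown $x_{i+1}$.
\item[Rule 2.] Otherwise answer $\hat z_{\rho+1}$, where $\hat z$ and the phase $\rho$ belong to time $i$.
\end{description}

\emph{Locality.} If $i\ge m+Q+L$, then Rule~2 applies, and its answer depends only on $V_i$. So $B$ has to look for markers only in $(i-Q-L,i]$. Put $T=Q+2R+4L$. For $i\ge T$, Lemma~\ref{lem:markers}(a) lets $B$ find these markers from the last $T$ requests. For $i<T$, the padded window reveals the entire history. Thus $B$ is regular with horizon $T$.

\emph{Cost.} Let $|x|=n$, and cut $x$ at the markers. Consider one segment $(m,m']$. If Rule~2 is not used for it, the segment forms one piece, which is answered as by a fresh copy of $A$. Otherwise, let $a$ be the first time of phase $0$ in $[m+Q,m'-1]$. We then cut the segment into three pieces.
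\begin{itemize}
\item The piece $(m,a]$ is answered as by a fresh copy of $A$. Its cost is at most $c$ times its optimum, plus $\alpha$.
\item On $(a,m'-1]$, the requests and answers are prefixes of $\hat w^\infty$ and $\hat z^\infty$. Its cost is at most $c$ times its optimum, plus $E+1$.
\item The single step $m'$, whose request may break the period, costs at most $M_L$.
\end{itemize}
At most $n/Q$ segments are cut in this way, and there are $P\le6n/L+6$ pieces in total. Using both inequalities in~\eqref{eq:cut}, we obtain
\[
f(x,B(x))\le c\cdot\OPT(x)+P(\alpha+2E+1)+M_Ln/Q .
\]
The last term is at most $Mn/L$ if $Y$ is finite, and at most $n/L$ otherwise.
\end{proof}

\begin{lemma}\label{lem:necessary}
In every game of finite diameter, $\creg\ge\cper$.
\end{lemma}
\begin{proof}
Let $B$ be regular and $c$-competitive, with horizon $T$, and let $w$ be nonempty. On input $w^{T+k}$, the answers to the last $k$ copies of $w$ form a word $z^k$, where $|z|=|w|$ and $z$ does not depend on $k$. Hence $f(w^k,z^k)-D\le c\cdot\OPT(w^{T+k})+\alpha$. Dividing by $k$ and letting $k\to\infty$ shows that $c$ is admissible.
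\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:necessary} gives $\creg\ge\max\{\con,\cper\}$. For the converse, bounded delay provides an integer $\ell$ such that every input of length at least $\ell$ has optimum at least $D+1$. Cutting $x$ into $\lfloor|x|/\ell\rfloor$ such pieces and using~\eqref{eq:cut}, we get $|x|\le\ell\,(\OPT(x)+1)$.

Let $c$ be admissible and achieved by an online algorithm. Apply Proposition~\ref{prop:additive} with the least power of two $L\ge\max\{2,C\ell/\varepsilon\}$. Then
\[
f(x,B(x))\le(c+\varepsilon)\OPT(x)+C+\varepsilon .
\]
This applies to every $c>\max\{\con,\cper\}$, which proves the formula. If $Y$ is finite, it applies to the number $c$ in the second statement, and the horizon is $O(L\log^*(L|X|))$.
\end{proof}

\section{The Limitations of Regular Algorithms}
\label{sec:lower}

To prove Theorem~\ref{thm:lower}, we let the input spell out identifiers and ask the algorithm to $2$-color the increasing runs among them.

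\subparagraph*{The Game.}
Let $X=\{1,\dots,q\}\cup\{\#\}$ and $Y=\{0,1\}$. Three consecutive occurrences $i<j<k$ of $\#$ form an \emph{ascent} if the words $x(i,j-1]$ and $x(j,k-1]$ have the same length and the first is lexicographically smaller. An ascent is a \emph{conflict} if $y_j=y_k$. The cost $f(x,y)$ is $|x|$ plus the number of conflicts.

We use the bound of Erd\H{o}s and Rado~\cite{ER}: for each $t\ge1$ there is a number $N_t$ with $\log^*N_t=O(t)$ such that every $2$-coloring of the $t$-subsets of an $N_t$-element set is constant on the $t$-subsets of some $2t$-element set. We take $N_1=3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A cut destroys at most two ascents, so $D\le2$. Answering with the parity of the number of earlier symbols $\#$ avoids all conflicts. Hence $\OPT(x)=|x|$, the game is bounded monotone, and this algorithm is $1$-competitive with $\alpha=0$. Restarting it every $T$ requests causes at most one conflict per restart. This gives the clocked ratio $1+1/T$.

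Next we show $\cper=1$. Given $w$, arrange its occurrences of $\#$ in a directed cycle. Keep an edge $(j,k)$ if it forms the last two positions of an ascent when $w$ is repeated. Words cannot increase strictly all the way around a cycle, so the kept edges form disjoint paths. A proper $2$-coloring of these paths gives a word $z$ with $\lambda(w,z)=|w|=\mu(w)$. The upper bound on the horizon now follows from Theorem~\ref{thm:main}, with $M=1$ and $\ell=3$.

For the lower bound, let $B$ be regular and $(1+\varepsilon)$-competitive, with horizon $T$. Put
\[
p=\lfloor1/(3\varepsilon)\rfloor\ge\max\{3,1/(4\varepsilon)\},\qquad t=\lceil(T+1)/p\rceil .
\]
For words $u_1<\dots<u_t$ in $\{1,\dots,q\}^{p-1}$, color the set $\{u_1,\dots,u_t\}$ by the answer of $B$ to the last request of $u_1\#\cdots u_t\#$. Since $tp\ge T+1$, this answer is the same wherever the word occurs in an input.

Suppose that $q^{p-1}\ge N_t$. Take a monochromatic set $u_1<\dots<u_{2t}$, and repeat the word $u_1\#\cdots u_{2t}\#$. In each repetition, the symbols $\#$ that follow $u_t,\dots,u_{2t}$ all receive the same answer. Every repetition after the first thus creates at least $t$ conflicts in $2tp$ steps. The ratio of $B$ is then at least $1+1/(2p)>1+\varepsilon$, a contradiction.

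Therefore $N_t>q^{p-1}\ge\max\{4,qp/2\}\ge\max\{4,q/(8\varepsilon)\}$. This implies $t\ge2$ and $t=\Omega(\log^*(q/\varepsilon))$. Finally, $T\ge(t-1)p\ge t/(8\varepsilon)$.
\end{proof}

\section{Task Systems without Bounded Delay}
\label{sec:mts}

\subparagraph*{Formalism.}
A finite task system consists of a finite metric space $(Y,\dist)$ with $|Y|\ge2$, a start state $y_0$, and a finite set $X$ of tasks $Y\to[0,\infty)$. The cost is
\[
f(x,y)=\sum_i\bigl(\dist(y_{i-1},y_i)+x_i(y_i)\bigr).
\]
Let $\Delta$ be the largest distance, so that $D\le\Delta$. Let $\gamma$ be the smallest positive number among all distances and task costs. Write $Z_s$ for the free set of state $s$. In a separated system, we call the nonempty maximal free sets \emph{classes}. A system in which each task is free in at most one state is separated.

\subparagraph*{Positions.}
To treat both lookahead conventions at once, let $\pos_A(x)$ be the last answer of $A$ that is determined by $x\in X^n$. This is $y_n$ with lookahead and $y_{n+1}$ without. In step $i$, the algorithm moves from $\pos_A(x(0,i-1])$ to $\pos_A(x(0,i])$. It serves $x_i$ at the new position with lookahead, and at the old position without. Let $\cost_A(x)$ be its cost up to and including the move to $\pos_A(x)$. This exceeds $f(x,A(x))$ by at most $\Delta$, and in this section additive constants refer to $\cost_A$.

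If $A$ has horizon $T$, then $\pos_A(x)$ depends only on $|x|$ and on the last $H=T+1$ requests. For the randomized time-local algorithms of~\cite{Pacut}, whether mixed, behavioral, or both, the same holds for the distribution of $\pos_A(x)$. This is the only consequence of their locality that we use.

\subsection{Periodic Inputs and Free Inputs}

\begin{lemma}\label{lem:two}
In every finite task system, $2$ is admissible.
\end{lemma}
\begin{proof}
Given $w\in X^p$, choose $z\in Y^p$ to minimize $\kappa=\sum_{j=1}^pw_j(z_j)+\sum_{j=2}^p\dist(z_{j-1},z_j)$. Every solution pays at least $\kappa$ for each copy of $w$, so $\mu(w)\ge\kappa$. By the triangle inequality, $\lambda(w,z)=\kappa+\dist(z_p,z_1)\le2\kappa$.
\end{proof}

For an integer $K\ge2$, an \emph{idle word} is a word of $K$ tasks that are all free in one common state. Time $i$ is \emph{idle} if $i\ge K$ and $x(i-K,i]$ is an idle word.

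\begin{lemma}\label{lem:idle}
The number $N$ of non-idle times in $[1,|x|]$ is at most $K+K\cdot\OPT(x)/\gamma$.
\end{lemma}
\begin{proof}
An optimal solution has at most $\OPT(x)/\gamma$ steps of positive cost. If $i\ge K$ is not idle, one of these steps lies in $(i-K,i]$. Each step is counted for at most $K$ times $i$.
\end{proof}

\begin{lemma}\label{lem:homes}
If a randomized clocked algorithm $A$ is competitive against an oblivious adversary, then the system is separated. If $A$ is deterministic, there are also a time $t_0$ and, for each class $Z$, a state $\home(Z)$ with free set $Z$, such that $\pos_A(x)=\home(Z)$ whenever $|x|\ge t_0$ and the last $H$ requests of $x$ lie in $Z$.
\end{lemma}
\begin{proof}
Let $Z_s\ne\emptyset$. On inputs in $Z_s^*$ the optimum is at most $\Delta$, so the expected cost of $A$ is bounded. Choose $\sigma_s\in Z_s^*$ whose expected cost is within $\gamma/3$ of the supremum. For every continuation $u\in Z_s^*$, Markov's inequality shows that $A$ pays nothing during $u$ with probability at least $2/3$. In this event it stays in a single state, and all tasks of $u$ are free there.

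Suppose that $z\in Z_s\cap Z_{s'}$. Extend $\sigma_s$ by all tasks of $Z_s$, and extend $\sigma_{s'}$ by all tasks of $Z_{s'}$. Then append at least $H$ copies of $z$ to each, so that the lengths become equal. The final position $v$ has the same distribution on both inputs. Under this distribution, each of the events $Z_v\supseteq Z_s$ and $Z_v\supseteq Z_{s'}$ has probability at least $2/3$. Hence some free set contains $Z_s\cup Z_{s'}$, and the system is separated.

A deterministic $A$ pays nothing on any continuation of $\sigma_s$ in $Z_s^*$. For each class $Z$, choose $s$ with $Z_s=Z$ and put $\home(Z)=\pos_A(\sigma_s)$. Let $t_0=H+\max_s|\sigma_s|$. Every $x$ as in the statement has the same length and the same last $H$ requests as some extension of $\sigma_s$ in $Z^*$, so it leads to the same position.
\end{proof}

\subsection{Forgetting at Idle Times}

Call an online algorithm $F$ \emph{$K$-forgetful} if $\pos_F(x\omega u)=\pos_F(\omega u)$ for all words $x,u$ and every idle word $\omega$. Restarting $A$ from scratch at idle times would not preserve its ratio. Each restart loses a constant, and the optimum may pay only a constant between two restarts. We instead resume $A$ from a history on which it has nearly exhausted its additive constant. The losses then telescope.

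\begin{lemma}\label{lem:forget}
Let $A$ be deterministic and $c$-competitive. Suppose that (i) every task is free in at most one state, or (ii) $A$ is a clocked time-local algorithm. Then there are $K$ and $\alpha'$ such that, for every $\varepsilon\in(0,1]$, some $K$-forgetful algorithm is $(c+\varepsilon)$-competitive with additive constant $\alpha'$.
\end{lemma}
\begin{proof}
In both cases the system is separated. In case~(i), put $\home(Z_v)=v$ for each class $Z_v$. In case~(ii), take the homes from Lemma~\ref{lem:homes}. For a nonempty history $\sigma$ and a state $s$, define
\[
W_\sigma(s)=\min\{f(\sigma,y):y_{|\sigma|}=s\},\qquad
\psi(\sigma,s)=\cost_A(\sigma)-c\,W_\sigma(s).
\]
Competitiveness gives $\psi\le\alpha$. Fix $\delta>0$.

\emph{The algorithm.} For each idle word $\omega$ we will store a history $\sigma_\omega$ after which $A$ is at the home of the class of $\omega$. The algorithm $F$ follows $A$ before the first idle time. At an idle time $b$ with word $\omega$, its position is that home. At later times $i$ before the next idle time, its position is $\pos_A(\sigma_\omega\,x(b,i])$. Thus $F$ is $K$-forgetful.

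Fix an input $x$. We will choose an optimal solution $y^*$ and a number $\Phi_b$ for each idle time $b$, both independently of $\delta$. The numbers $\Phi_b$ will come from a finite set that does not depend on $x$. Write $F(a,b]$ and $\OFF(a,b]$ for the costs of $F$ and $y^*$ in steps $a+1,\dots,b$. We establish two properties for each idle time $b$, with word $\omega$.
\begin{description}
\item[(P1)] There is a history $\sigma$ with $\psi(\sigma,y^*_b)\ge\Phi_b-\delta$ and $\pos_A(\sigma u)=\pos_A(\sigma_\omega u)$ for all $u$.
\item[(P2)] If $b'$ is the next idle time, there is an extension $\sigma'$ of $\sigma$ with $\psi(\sigma',y^*_{b'})\le\Phi_{b'}$ and
\[
F(b,b']\le\cost_A(\sigma')-\cost_A(\sigma),\qquad
W_{\sigma'}(y^*_{b'})\le W_\sigma(y^*_b)+\OFF(b,b'].
\]
\end{description}

\emph{Case (i).} Let $K=\lceil2\Delta/\gamma\rceil\ge2$. Consider a maximal interval of at least $K$ requests from one class $Z_v$. Changing a solution to equal $v$ throughout this interval does not increase its cost. If the solution visits $v$ in the interval, this follows from the triangle inequality. Otherwise we save at least $K\gamma\ge2\Delta$ in task costs and add at most $2\Delta$ in movement. These intervals are disjoint, so we may choose $y^*$ to be at the appropriate home at every idle time.

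After any history, repeating a task $z\in Z_v$ eventually brings $A$ to $v$. Otherwise $A$ would pay at least $\gamma$ per step while the optimum stays bounded. Hence, for each class $Z_v$, the number
\[
\varphi(v)=\sup\{\psi(\sigma,v):\pos_A(\sigma)=v\}
\]
is finite. For idle words over $Z_v$, store a history $\sigma$ that attains this supremum up to $\delta$. With $\Phi_b=\varphi(y^*_b)$, property~(P1) holds.

For~(P2), let $v'=y^*_{b'}$. Obtain $\sigma'$ from $\sigma\,x(b,b']$ by appending zero or more copies of $x_{b'}$ until $A$ is at $v'$. Then $\psi(\sigma',v')\le\varphi(v')$. The appended tasks are free at $v'$, which gives the bound on $W_{\sigma'}(v')$. The algorithm $F$ differs from $A$ only by moving directly to $v'$ in step $b'$. This move costs at most the remaining movement of $A$. Moreover, $F$ serves $x_{b'}$ for free with lookahead, and at the same state as $A$ without. This proves~(P2).

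\emph{Case (ii).} Let $K=2H+\lceil2\Delta/\gamma\rceil+1$, and let $y^*$ be any optimal solution. For a class $Z$, a word $\theta\in Z^H$, and $t\ge t_0+K$, let $\mathcal H_t(\theta)$ be the set of histories of length $t$ that end in $\theta$ and whose last $K$ requests lie in $Z$. Put
\[
\varphi_t(\theta,s)=\max\{\psi(\sigma,s):\sigma\in\mathcal H_t(\theta)\}.
\]
We claim that $\varphi_t(\theta,s)$ is nondecreasing in $t$. Take a maximizer $\sigma$ and a solution $y$ that attains $W_\sigma(s)$. Some step $j\in(t-K+H,t-H]$ has task cost $0$ in $y$. Otherwise, using $\home(Z)$ in all these steps would save more than $2\Delta$, add at most $2\Delta$, and keep the final state $s$. Duplicate the $j$th request of $\sigma$. The result lies in $\mathcal H_{t+1}(\theta)$, and duplicating $y_j$ shows that $W(s)$ does not increase. The cost of $A$ is unchanged, since by Lemma~\ref{lem:homes} it pays nothing after time $t-K+H$ on either history. This proves the claim.

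It follows that $\varphi_t(\theta,s)$ increases to a finite limit $\varphi(\theta,s)$. Choose $t_1$ with $\varphi_{t_1}\ge\varphi-\delta$ for all of the finitely many pairs $(\theta,s)$. For idle words that end in $\theta$, store any member of $\mathcal H_{t_1}(\theta)$. Put $\Phi_b=\varphi(x(b-H,b],y^*_b)$. Since $A$ is time-local, it continues identically from all members of $\mathcal H_{t_1}(\theta)$. Thus a maximizer $\sigma$ for $\varphi_{t_1}(x(b-H,b],y^*_b)$ satisfies~(P1).

For~(P2), take $\sigma'=\sigma\,x(b,b']$. This history lies in $\mathcal H_{|\sigma'|}(x(b'-H,b'])$. Indeed, this is clear if $b'-b\ge K$, and otherwise the idle words at $b$ and $b'$ overlap and belong to the same class. Hence $\psi(\sigma',y^*_{b'})\le\Phi_{b'}$. By Lemma~\ref{lem:homes}, $\pos_A(\sigma')$ is the position of $F$ at time $b'$, so $F(b,b']=\cost_A(\sigma')-\cost_A(\sigma)$. The bound on $W_{\sigma'}$ follows by appending $y^*(b,b']$ to a solution that attains $W_\sigma(y^*_b)$.

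\emph{Summing up.} In both cases, (P1) and~(P2) give
\begin{equation}\label{eq:telescope}
F(b,b']\le c\cdot\OFF(b,b']+\Phi_{b'}-\Phi_b+\delta .
\end{equation}
If $b'=b+1$, the two idle words belong to the same class, and $F(b,b']=0$ for every choice of $\delta$. Letting $\delta\to0$ shows that in this case~\eqref{eq:telescope} holds without the term $\delta$. That term is therefore needed at most $N$ times, with $N$ as in Lemma~\ref{lem:idle}.

If there is no idle time, then $F$ agrees with $A$. Otherwise let $b_1$ and $b_2$ be the first and last idle times, and let $n=|x|$. Up to time $b_1$, the algorithm $F$ pays at most $c\cdot\OFF(0,b_1]+\alpha+\Delta$. With $\sigma$ from~(P1) at time $b_2$, competitiveness of $A$ on $\sigma\,x(b_2,n]$ gives
\begin{align*}
F(b_2,n]&\le c\bigl(W_\sigma(y^*_{b_2})+\OFF(b_2,n]\bigr)+\alpha-\cost_A(\sigma)\\
&\le c\cdot\OFF(b_2,n]+\alpha-\Phi_{b_2}+\delta .
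\end{align*}
Altogether, $\cost_F(x)\le c\cdot\OPT(x)+2\alpha+\Delta-\Phi_{b_1}+\delta(N+1)$. For $\delta=\varepsilon\gamma/K$, Lemma~\ref{lem:idle} bounds the last term by $\varepsilon\cdot\OPT(x)+2\gamma$.
\end{proof}

\subsection{Time-Local Algorithms from Forgetful Algorithms}

A forgetful algorithm needs a long memory only when idle times are far apart. In those parts of the input the optimum grows linearly, and it can pay for the additive term of Proposition~\ref{prop:additive}.

\begin{lemma}\label{lem:localize}
Let $F$ be $K$-forgetful and $c$-competitive with additive constant $\alpha$, and let $\varepsilon\in(0,1]$. There is a $(c+\varepsilon)$-competitive clocked algorithm. If $c\ge\cper$, there is also a $(c+\varepsilon)$-competitive regular algorithm with horizon $O(\varepsilon^{-1}\log^*\varepsilon^{-1})$. The hidden constant depends only on the system, on $K$, and on upper bounds for $c$ and $\alpha$.
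\end{lemma}
\begin{proof}
We begin with the regular algorithm. Let $B$ be obtained from $F$ by Proposition~\ref{prop:additive}, with parameter $L$ and horizon $T_B$. At time $i$, let $b$ be the last idle time in $[1,i]$, or $0$ if there is none. Define
\[
\pos_G(x(0,i])=
\begin{cases}
\pos_F(x(0,i])&\text{if }i<b+L,\\
\pos_B(x(b+L,i])&\text{if }i\ge b+L.
\end{cases}
\]
The last $K+L+T_B+1$ requests, padded with $\bot$, determine this position. Indeed, if $i-b\le L+T_B$, they reveal $i-b$, and they contain either the idle word at $b$ or the entire history. This suffices because $F$ is forgetful. Otherwise the second case applies, and the window of $B$ is full. Thus $G$ is regular.

Cut the input at the times at which $G$ changes between the two cases. Each change from $F$ to $B$ concludes its own run of $L$ non-idle times. So there are at most $2N/L+1$ pieces, and the pieces in which $G$ follows $B$ have total length at most $N$. In each piece, $G$ pays the same as the simulated algorithm, except for $O(1)$ in the last step.

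A piece $u$ in which $G$ follows $F$ either starts the input or follows an idle word $\omega$. In the latter case, forgetfulness bounds the cost of $F$ in the piece by
\[
\cost_F(\omega u)\le c\,(\OPT(u)+2\Delta)+\alpha ,
\]
and in the former case the same bound is immediate. A piece $u$ in which $G$ follows $B$ costs at most $c\cdot\OPT(u)+O(|u|/L+1)$. By~\eqref{eq:cut} and Lemma~\ref{lem:idle},
\[
\cost_G(x)\le c\cdot\OPT(x)+O(N/L+1)\le\bigl(c+O(1/L)\bigr)\OPT(x)+O(1).
\]
It remains to take a sufficiently large $L=O(1/\varepsilon)$.

For the clocked algorithm, replace the second case by $\pos_F(x(a,i])$, where $a=\max\{b+L,L\lfloor i/L\rfloor\}$. This position is determined by $i$ and the last $K+2L$ requests. A piece $u$ of the second kind now consists of at most $|u|/L+2$ fresh runs of $F$. By~\eqref{eq:cut} it again costs at most $c\cdot\OPT(u)+O(|u|/L+1)$, and the rest of the analysis is the same.
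\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mts}]
(a) Lemma~\ref{lem:two} gives $\cper\le2$, and Lemma~\ref{lem:necessary} gives $\creg\ge\max\{\cclk,\cper\}$. If $c$ exceeds this maximum, there is a $c$-competitive clocked algorithm. Lemmas~\ref{lem:forget}(ii) and~\ref{lem:localize} turn it into a $(c+2\varepsilon)$-competitive regular algorithm, for any $\varepsilon\in(0,1]$.

(b) Apply Lemma~\ref{lem:forget}(i) and then Lemma~\ref{lem:localize}, each with $\varepsilon/2$. The bound on the horizon holds because $K$ and $\alpha'$ do not depend on $\varepsilon$.

(c) The negative statement is Lemma~\ref{lem:homes}. In a separated system, choose for each class a state that has this class as its free set. After a task from a class, take the chosen state as the position. After any other task, take $y_0$. This algorithm is regular. With $K=2$, it pays nothing in step $i$ if time $i$ is idle, and $O(1)$ in every other step. By Lemma~\ref{lem:idle} it is competitive.
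\end{proof}

\subsection{Consequences and Examples}

List access and binary search trees on a fixed set of items can be encoded as task systems, with distance measured in adjacent transpositions or in rotations. All task costs are positive. By Theorem~\ref{thm:mts}(b), every deterministic online ratio $c\ge2$ for these systems can be approached without a clock.

In caching, the free sets are the cache contents. With cache size $k\ge2$ and more than $k$ pages, the system is not separated. Theorem~\ref{thm:mts}(c) thus extends the impossibility result of~\cite[Theorem~3.2]{Pacut} to randomized algorithms.

\begin{example}[the constant $2$ is tight]\label{ex:two}
Allow lookahead, and let $p\ge2$. The states form the cycle $\mathbb Z_{2p}$ with unit edges. Task $j\in\mathbb Z_p$ costs $1/p$ in every state, plus a penalty $2p$ in the states that are not congruent to $j$ modulo $p$. An optimal solution pays no penalty, since a detour of length at most $p$ avoids it. Moving to a nearest state without penalty costs exactly the distance between the two residues in $\mathbb Z_p$, which every solution without penalties must pay. Hence $\con=\cclk=1$.

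For $w=(1,\dots,p)$ we have $\mu(w)=p+1$. A solution of period $p$ without penalties is a closed walk of $p$ steps, each equal to $1$ or $p+1$ modulo $2p$. At least one step is of the second kind, and has length $p-1$. So $\lambda(w,z)\ge2p-1$, and this also holds if $z$ pays a penalty. Thus $\creg\ge(2p-1)/(p+1)$, which tends to $2$.
\end{example}

\begin{example}[separation does not imply $\cclk=\con$]
Allow lookahead. Take two states at distance $1$ and the tasks $(0,0)$, $(1,\eta)$, and $(\eta,1)$, where $0<\eta<1$. The system is separated, and $\con\le3$ as in every system with two states~\cite{BLS}. By Lemma~\ref{lem:homes}, a competitive clocked algorithm eventually returns to a fixed home after every $H$ tasks $(0,0)$. Alternate such runs with the task that costs $1$ at this home. The algorithm pays at least $1$ per round, whereas staying in the other state costs $\eta$. Hence $\cclk\ge1/\eta$.
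\end{example}

\section{Case Study: Online File Migration}
\label{sec:migration}

In file migration, a request from a node costs its distance to the file. Afterwards the file may be moved, at $d$ times the distance traveled. This is a task system without lookahead, and each request is free only at the node that issues it. Black and Sleator~\cite{BS} showed that $\con\ge3$ on every network with at least two nodes, with equality on trees and on uniform networks. Theorem~\ref{thm:mts} gives the following.

\begin{corollary}\label{cor:migration}
For file migration with integer $d\ge1$ on a finite network with at least two nodes, $\creg=\con$. In particular, $\creg=3$ on trees and on uniform networks.
\end{corollary}

Upper bounds for general networks, such as that of Bienkowski, Byrka, and Mucha~\cite{BBM}, transfer in the same way, with a horizon that depends on the network. For two nodes at distance $1$, we now show that the infimum is attained.

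\subparagraph*{The Algorithm.}
Call the nodes $0$ and $1$, let the file start at $0$, and put $H=10d$. The \emph{imbalance} of an interval of requests is the absolute difference between its numbers of $0$s and $1$s. A \emph{burst} is an inclusion-minimal interval of imbalance at least $2d$, and its \emph{type} is its majority value. At most one burst ends at any given time. Time $e$ is an \emph{event} of type $b$ if a burst of type $b$ and length at most $H$ ends at $e$.

After request $i$, the algorithm $\ALG$ places the file at the type of the last event in $(i-H,i]$. If there is no such event, it places the file at $0$. This rule is regular with horizon $2H=20d$. By~\cite[Theorem~8.1]{Pacut}, ratio $3$ requires horizon at least $2d/3$.

\begin{lemma}\label{lem:event}
Let $U_i(s)$ be the least cost of serving $x(0,i]$ and then holding the file at $s$. At an event $e$ of type $b$, we have $U_e(b)=\OPT(x(0,e])$ and $U_e(1-b)=U_e(b)+d$.
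\end{lemma}
\begin{proof}
Let $g_i=U_i(0)-U_i(1)$. Then $g_i$ is obtained by truncating $g_{i-1}+2x_i-1$ to the range $[-d,d]$. By symmetry, let $(j,e]$ be a burst of type $1$, and suppose that $g_e<d$. If $g<d$ throughout $[j,e]$, then no truncation from above occurs, and $g_e\ge g_j+2d\ge d$, a contradiction. Otherwise let $j'<e$ be the last time in $[j,e]$ with $g_{j'}=d$. By minimality of the burst, its suffix $(j',e]$ contains at least as many $1$s as $0$s. No truncation from above occurs after $j'$, so again $g_e\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Cut the input at all events. For a resulting interval $I=(e,e']$, let $\ALG(I)$ be the cost of serving its requests and of the moves that follow them. Put $\OFF(I)=\OPT(x(0,e'])-\OPT(x(0,e])$. The numbers $\OFF(I)$ sum to $\OPT(x)$, and each is at least the cost of some schedule for $I$ with a free choice of the initial node.

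Every subinterval $J\subseteq I$ of length at most $H$ has imbalance at most $2d$. Otherwise $J$ without its last request would contain a burst, and there would be an event strictly between $e$ and $e'$. Serving $J$ from a fixed node therefore costs between $|J|/2-d$ and $|J|/2+d$.

\emph{A general estimate.} Divide $I$ from the left into $k=\lceil|I|/H\rceil$ parts, all but the last of length $H$. The algorithm serves the first part from one node and all other parts from node $0$, and it moves at most twice. Hence $\ALG(I)\le|I|/2+kd+2d$. The moves of a schedule with $j$ moves refine the parts into at most $k+j$ intervals. Its cost is thus at least $|I|/2-(k+j)d+jd=|I|/2-kd$. It follows that
\[
\ALG(I)-3\,\OFF(I)\le(4k+2)d-|I| .
\]
If $k\ge2$, then $|I|>10(k-1)d\ge(4k+2)d$, so $\ALG(I)\le3\,\OFF(I)$. If $k=1$, the right-hand side is at most $6d$, which suffices for the first and last intervals.

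\emph{Short intervals between two events.} Let $|I|\le H$, and let $e$ and $e'$ be events of types $b$ and $b'$. Let $\nu$ be the number of requests from node $1-b$ in $I$. Put $\beta=1$ if $b\ne b'$, and $\beta=0$ otherwise. The algorithm serves all of $I$ from $b$, so $\ALG(I)=\nu+\beta d$.

By Lemma~\ref{lem:event}, $\OFF(I)$ is the least cost of a schedule that starts at $b$, serves $I$, and ends at $b'$. In particular, $\OFF(I)\ge\beta d$. If this schedule visits node $1-b$ exactly $j$ times, its moves cost $(2j-\beta)d$. Each visit saves at most $2d$ in service costs compared with staying at $b$. Hence $\OFF(I)\ge\nu-\beta d$, and
\[
\ALG(I)=(\nu-\beta d)+2\beta d\le3\,\OFF(I).
\]
Summing over all intervals gives $\ALG(x)\le3\,\OPT(x)+12d$.
\end{proof}

\section{Conclusions}

In bounded monotone games and in finite task systems, the only advantage of a clock for the limiting deterministic ratio is that it breaks the symmetry of periodic inputs. Two questions remain open. The game in Theorem~\ref{thm:lower} compares words of unbounded length, and we do not know whether the factor $\log^*\varepsilon^{-1}$ is ever needed in a fixed finite task system. We also do not know for which systems a finite horizon attains $\creg$ exactly, as it does for file migration on two nodes.

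\end{document}
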